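\documentclass[11pt,reqno]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\bbc}{\mathbf{c}}
\newcommand{\bbd}{\mathbf{d}}
\newcommand{\bbn}{\mathbf{n}}
\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbq}{\mathbf{q}}
\newcommand{\bbG}{\mathbf{G}}
\newcommand{\bbH}{\mathbf{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\oK}{\overline{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\keywords{robust control, delay systems, normalized coprime factorization, hypertranscendence}
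\subjclass{Primary 93B36; Secondary 93C23, 12H05, 47A68}

\title[A dichotomy for the optimally robust controller]{A dichotomy for the optimally robust controller of a scalar retarded plant with commensurate delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider strictly proper single input single output plants of retarded type with integer delays, and the controller that maximizes the stability margin of such a plant. We show that this controller either is a rational function of $s$ and $e^{-s}$, or satisfies no algebraic differential equation. The first case occurs exactly when the plant has a normalized coprime factorization that is rational in $s$ and $e^{-s}$. Under an irreducibility condition, which holds generically, the controller satisfies no algebraic differential equation even when the normalized coprime factors of all such plants are allowed in the coefficients. As an example, the optimal controllers of the plants $1/(s-ae^{-s})$, $a>0$, and all their derivatives are algebraically independent.
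\end{abstract}

\maketitle

\section{Introduction}

Sasane \cite{Sas} showed that the robustness of a single input single output feedback loop can be analysed without normalized coprime factorizations. Both his refined chordal distance $d_{c,r}$ and the stability margin $\mu_{\bbp,\bbc}$ can be read off from arbitrary coprime factors. This matters for delay plants such as $1/(s-e^{-s})$, whose coprime factors are elementary, while the normalized ones cannot be found by solving algebraic equations over $\mR(s,e^{-s})$ \cite{PS}.

We ask whether the same economy is possible in design. The controller $\bbc$ that maximizes $\mu_{\bbp,\bbc}$ is defined without any reference to normalization. Can it be written down for plants whose normalized factors are not explicit? If not, can it at least be written down in terms of those factors? For strictly proper retarded plants with integer delays, the answers are as follows.
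\begin{enumerate}
\item If the normalized coprime factors are rational in $s$ and $e^{-s}$, then so is the optimal controller. In every other case the optimal controller satisfies no algebraic differential equation. In particular, it is then not a finite combination of elementary, Bessel, hypergeometric, elliptic or Lambert functions and their primitives.
\item For a generic plant with a delay, normalization does not help either. The optimal controller satisfies no algebraic differential equation whose coefficients are built from $s$, $e^{-s}$, and the normalized coprime factors of any number of plants in the class.
\end{enumerate}
These statements are Theorems~\ref{thm1} and \ref{thm2}, together with Proposition~\ref{prop_generic}. They concern the exact optimum, and place no restriction on numerical approximation. Neutral plants, incommensurate delays and multivariable plants are not treated.

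\section{Background, known results and related literature}

Our ring of stable transfer functions is the algebra $H^\infty$ of the open right half plane. A controller $\bbc$ from its field of fractions {\em stabilizes} a plant $\bbp$ if the entries of
$$
\bbH(\bbp,\bbc):=\frac{1}{1-\bbp\bbc}\begin{bmatrix}\bbp\\ 1\end{bmatrix}\begin{bmatrix}-\bbc&1\end{bmatrix}
$$
lie in $H^\infty$. In that case $\mu_{\bbp,\bbc}:=1/\|\bbH(\bbp,\bbc)\|_\infty$, and otherwise $\mu_{\bbp,\bbc}:=0$. Following Vinnicombe \cite{Vin}, it is proved in \cite{Sas} that
$$
\mu_{\bbq,\bbc}\geq \mu_{\bbp,\bbc}-d_{c,r}(\bbq,\bbp).
$$
So a controller maximizing $\mu_{\bbp,\bbc}$ is one for which this inequality certifies the largest ball around $\bbp$. We call such a controller {\em optimal}.

For rational plants, the maximization was carried out by Glover and McFarlane \cite{GM}, and interpreted in the gap metric by Georgiou and Smith \cite{GS}. For a rational plant in series with a delay, explicit optimal controllers were found in \cite{GS2} and \cite{DGS}. Such a delay does not affect the normalization. Partington and Sankaran \cite{PS} determined when the normalized factors of a retarded plant can be constructed algebraically, and showed that in general they cannot. This is the closest earlier work. It obstructs the usual route to the optimal controller, whereas our results are about the controller itself and allow differential as well as algebraic equations. We know of no earlier theorem on the differential transcendence of an $H^\infty$-optimal controller. The absence of closed forms has recently been studied for a different optimal control problem, Witsenhausen's counterexample, in \cite{Wit}.

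A function $y$ is {\em differentially algebraic} over a differential field $\calB$ if $y,y',y'',\dots$ are algebraically dependent over $\calB$. Otherwise it is {\em hypertranscendental} over $\calB$. The model result is H\"older's theorem on the gamma function \cite{Hol}. Its modern extensions \cite{HS}, \cite{ADH} give dichotomies of the type ``rational or hypertranscendental'' for solutions of linear difference equations.

We have no difference equation at our disposal. Instead we treat $s$ and $w=e^{-s}$ as independent variables, as in \cite{PS}, and factor a $2\times2$ Toeplitz symbol in $w$ alone, for fixed large $s$. The classical Wiener--Hopf continuation argument then shows that the optimal controller is rational in $w$, with coefficients meromorphic at $s=\infty$. Hence the derivation $w\,\partial/\partial w$ acts on it. The Galois conjugates of this derivation produce too many solutions of the linearization of any differential equation for the controller. The use of auxiliary derivations goes back at least to Ax \cite{Ax}, and $w\,\partial/\partial w$ plays the role of Ramis's exponential torus in the theory of linear equations \cite{PuS}.

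\section{Notation}

The table lists the symbols that recur in several sections.

\medskip
\begin{center}
\begin{tabular}{|c||l|}\hline
Notation & Meaning and place of definition\\ \hline\hline
$n,d,N,m$ & numerator, denominator and their degrees; (A1)--(A3)\\ \hline
$K,\oK,k,\Omega,L$ & fields of functions; Section~\ref{sec_setup}\\ \hline
$G,\bbG,f$ & coprime factors and the normalizing outer function; \eqref{eq_G}\\ \hline
$\Delta,\Phi$ & spectral density and its numerator; \eqref{eq_Delta}\\ \hline
$P_\pm,k_\bbp$ & factors of $\Delta$ and their field of coefficients; \eqref{eq_P}\\ \hline
$\mu,W$ & optimal margin and Toeplitz symbol; Proposition~\ref{prop_opt}\\ \hline
$W_\pm$ & factors of $W$; Lemma~\ref{lem_fact}\\ \hline
$\alpha,\gamma$ & elements of $K$ attached to a plant; Proposition~\ref{prop_struct}\\ \hline
$\theta,D_\sigma,Q_\sigma,M_\sigma$ & derivations and associated matrices; Section~\ref{sec_dich}\\ \hline
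\end{tabular}
\end{center}

\section{Setup and preliminaries}\label{sec_setup}

By a {\em retarded plant} we mean a function $\bbp$ obtained as follows.
\begin{itemize}
\item[(A1)] $n,d\in\mC[s,w]$ have no nonconstant common factor, and $n\neq0$.
\item[(A2)] For some $N\geq1$, both $n$ and $d-s^N$ have degree less than $N$ in $s$.
\item[(A3)] $\bbp(s)=n(s,e^{-s})/d(s,e^{-s})$. We put $m:=\max\{\deg_w n,\deg_w d\}$.
\end{itemize}
Any commensurate delays can be made integers by rescaling time.

Let $K$ be the field of germs of functions meromorphic at $s=\infty$. Its algebraic closure $\oK$ is the field of convergent Puiseux series in $1/s$, which we evaluate using principal branches. Let $k$ be the algebraic closure of $\mC(s)$ in $\oK$.

All our functions are regarded as meromorphic germs along a half line $(r,+\infty)$. There $e^{-s}$ decays faster than every power of $s$, so it is transcendental over $\oK$. We may therefore identify
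$$
\Omega:=\oK(e^{-s})=\oK(w),\qquad w=e^{-s}.
$$
This is a differential field for $\partial=d/ds$, with field of constants $\mC$. A zero or pole {\em in $w$} of an element of $\Omega$ is a point of $\oK\cup\{\infty\}$.

Let $L$ be the differential subfield of those elements of $\Omega$ that continue meromorphically to all of $\mC$. A meromorphic function on $\mC$ that is given by a Puiseux series near $\infty$ has at most polynomial growth there. Thus
\begin{equation}\label{eq_L}
L\cap\oK=\mC(s).
\end{equation}

By (A2), $d(s,e^{-s})$ has finitely many zeros in $\re s\geq0$. Let $b$ be the monic polynomial whose zeros are the common zeros of $n(s,e^{-s})$ and $d(s,e^{-s})$ there, with multiplicities. Put
\begin{equation}\label{eq_G}
G(s,w):=\frac{1}{b(s)(1+s)^{N-\deg b}}\begin{bmatrix}n(s,w)\\ d(s,w)\end{bmatrix},
\qquad
\bbG(s)=\begin{bmatrix}\bbn(s)\\ \bbd(s)\end{bmatrix}:=G(s,e^{-s}).
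\end{equation}
On the closed right half plane, $\bbG$ is holomorphic, never vanishes, and tends to $(0,1)^\top$ at infinity. So $\bbG$ has a left inverse over $H^\infty$, that is, $\bbp=\bbn/\bbd$ is a coprime factorization.

Let $f$ be an outer function with $|f|^2=|\bbn|^2+|\bbd|^2$ on $i\mR$. Then $f^{\pm1}\in H^\infty$. Up to a unimodular constant, $\bbG/f$ is the only coprime factorization of $\bbp$ that is {\em normalized}, meaning that it has norm $1$ almost everywhere on $i\mR$.

For $h\in\mC(s,w)$ put $h^*(s,w):=\overline{h(-\bar s,1/\bar w)}$, and for matrices also take the transpose. Define
\begin{equation}\label{eq_Delta}
\Delta:=G^*G\in\mC(s)[w,w^{-1}],\qquad \Phi:=w^m(nn^*+dd^*)\in\mC[s,w].
\end{equation}
These have the same nonzero roots $\rho\in k$ in the variable $w$. As $s\to\infty$, we have $\Delta\to1$ coefficientwise. Hence each such root tends either to $\infty$ or to $0$, and we call it {\em large} or {\em small} accordingly. Counting multiplicities, set
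\begin{equation}\label{eq_P}
P_+:=\prod_{\rho\ \mathrm{large}}\Big(1-\frac w\rho\Big),\qquad P_-:=\frac{\Delta}{P_+}.
\end{equation}
Let $k_\bbp$ be the field generated over $\mC(s)$ by the coefficients of $P_+$. Continuation around $s=\infty$ permutes the large roots, so $k_\bbp\subset K\cap k$.

We can write $P_-=\delta w^j\prod_{\rho\ \mathrm{small}}(1-\rho/w)$ with $\delta\in K$. Letting $s\to\infty$ shows that $j=0$ and $\delta\to1$. Thus $P_\pm$ is a polynomial in $w^{\pm1}$ of degree at most $m$, and $P_\pm\to1$ as $s\to\infty$. If $\deg_w\Phi=2m$, then both degrees equal $m$, because $\Delta^*=\Delta$.

Every retarded plant has a unique optimal controller, by Proposition~\ref{prop_opt} below. We can now state the dichotomy.

\begin{theorem}\label{thm1}
Let $\bbp$ satisfy {\rm(A1)--(A3)}, and let $\bbc$ be its optimal controller. The following four conditions are equivalent.
\begin{enumerate}
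\item $\bbc$ is differentially algebraic over $\mC(s,e^{-s})$.
\item $\bbc\in\mC(s,e^{-s})$.
\item No irreducible factor of $\Phi$ in $\mC(s)[w]$ has both a large and a small root; equivalently, $k_\bbp=\mC(s)$.
\item $\bbp$ has a normalized coprime factorization with both factors in $\mC(s,e^{-s})$.
\end{enumerate}
\end{theorem}

The second theorem admits far more coefficients, including the optimal controllers of other plants.

\begin{definition}
Let $\calN$ be the differential field generated over $\mC(s,e^{-s})$ by the normalized coprime factors of all retarded plants. For a set $\calQ$ of retarded plants, let $\calN_\calQ$ be the differential field generated over $\calN$ by their optimal controllers. Let $k_\calQ$ be the field generated over $\mC(s)$ by the fields $k_\bbq$, $\bbq\in\calQ$.
\end{definition}

\begin{theorem}\label{thm2}
Let $\bbp$ satisfy {\rm(A1)--(A3)}, with $m\geq1$ and $\deg_w\Phi=2m$. If $\Phi$ is irreducible in $\mC(s)[w]$, then the optimal controller of $\bbp$ is hypertranscendental over $\calN$. More generally, if $\Phi$ is irreducible in $k_\calQ[w]$, then this controller is hypertranscendental over $\calN_\calQ$.
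\end{theorem}

We start from a standard description of the optimum; compare \cite{GS}, \cite{GS2}. A proof is included to fix the form in which it is used. We write $H^2$ and $H^2_-$ for the Hardy spaces of the right and left half planes.

\begin{proposition}\label{prop_opt}
A retarded plant has a unique optimal controller $\bbc$, and $\mu:=\mu_{\bbp,\bbc}$ lies in $(0,1)$. The row $X:=(-\bbc,1)/(\bbd-\bbn\bbc)$ has entries in $H^\infty$, its second entry tends to $1$ as $s\to+\infty$, and
\begin{equation}\label{eq_flat}
|\bbG|\,|X|=1/\mu\quad\textrm{almost everywhere on } i\mR.
\end{equation}
Moreover, put
$$
W:=\frac{GG^*}{\Delta}-\mu^2I\in\mC(s,w)^{2\times2}.
$$
Then there is a nonzero row $v\in H^2\times H^2$, equal to $X$ times a scalar function, such that $u:=v\,W(s,e^{-s})$ belongs to $H^2_-\times H^2_-$.
\end{proposition}

\begin{proof}
For any controller, the row $X$ defined in the statement satisfies $\bbH(\bbp,\bbc)=\bbG X$ and $X\bbG=1$. As $\bbG$ is left invertible, $\bbc$ stabilizes $\bbp$ if and only if $X$ has entries in $H^\infty$. Conversely, any left inverse $X=(x,y)$ of $\bbG$ over $H^\infty$ has $y\to1$ as $s\to+\infty$, and arises from $\bbc=-x/y$. Also $1/\mu_{\bbp,\bbc}=\|fX\|_\infty$.

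Define $T:H^2\times H^2\to H^2$ by $Tv=v\bbG/f$. The Toeplitz corona theorem \cite{SF}, \cite{Sch} says that, for $\epsilon>0$, the column $\bbG/f$ has a left inverse over $H^\infty$ of norm at most $1/\epsilon$ if and only if $TT^*\geq\epsilon^2I$. So the largest margin $\mu\in(0,1]$ is attained, and $\mu^2$ is the least point of the spectrum of $TT^*$.

If $\mu=1$, then equality in the Cauchy--Schwarz inequality makes $fX$ the conjugate transpose of $\bbG/f$ on $i\mR$. Then $\bbG/f$ is constant and $\bbp=0$, contrary to (A1). Hence $\mu<1$.

The matrix $GG^*/\Delta$ is an idempotent of rank one, so
\begin{equation}\label{eq_det}
\det W=-\mu^2(1-\mu^2)\neq0.
\end{equation}
Now $T^*T-\mu^2I$ is the Toeplitz operator, acting on rows, with symbol $W(s,e^{-s})$. This symbol is continuous and invertible on $i\mR\cup\{\infty\}$, so the operator is Fredholm \cite{CG}. It is self-adjoint and not invertible, and therefore it annihilates some $v\neq0$. This says that $u\in H^2_-\times H^2_-$.

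Put $h=Tv$. Then $\|h\|_2=\mu\|v\|_2$. Since $v=\mu^{-2}T^*h$ is orthogonal to $\ker T$, it is the unique preimage of $h$ of least norm. If $X$ comes from any optimal controller, then $T(hfX)=h$ and $\|hfX\|_2\leq\|h\|_2/\mu=\|v\|_2$. Thus $v=hfX$, which proves uniqueness. Since $h\neq0$ almost everywhere, equality of the norms gives \eqref{eq_flat}.
\end{proof}

\section{The optimal controller belongs to $L$}

We first factor $W$ with respect to the unit circle of the $w$-plane.

\begin{lemma}\label{lem_fact}
We have $W=W_+W_-$ with $W_\pm\in k_\bbp(w)^{2\times2}$, where:
\begin{enumerate}
\item $W_+=I$ at $w=0$, and $\det W_+=1$.
\item $P_\pm W_\pm$ and $P_\pm W_\pm^{-1}$ are polynomials in $w^{\pm1}$ of degree at most $m$.
\item As $s\to\infty$, $W_+\to I$ uniformly on $|w|\leq1$, and $W_-\to W_\infty:=\operatorname{diag}(-\mu^2,1-\mu^2)$ uniformly on $|w|\geq1$.
\end{enumerate}
\end{lemma}

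\begin{proof}
Let $\mathcal W$ be the Banach algebra of absolutely convergent Fourier series on $|w|=1$ with $2\times2$ matrix coefficients. Let $\mathcal W_\pm$ be the subalgebra of power series in $w^{\pm1}$. The map $s\mapsto W(s,\cdot)\in\mathcal W$ is holomorphic at $s=\infty$, with value $W_\infty$.

The multiplication map $(I+w\mathcal W_+)\times\mathcal W_-\to\mathcal W$ has the invertible derivative $(A,B)\mapsto AW_\infty+B$ at $(I,W_\infty)$. The inverse function theorem gives factors $W_\pm(s,\cdot)\in\mathcal W_\pm$ that are holomorphic at $s=\infty$ and satisfy $W_+(s,0)=I$ and (3). For large $s$ they are invertible in $\mathcal W_\pm$. By \eqref{eq_det} and Liouville's theorem, $\det W_+=1$, and so $\det W_-$ is a nonzero constant.

Fix a large $s$. On the unit circle,
$$
P_+W_+=\Big(\frac{GG^*}{P_-}-\mu^2P_+\Big)W_-^{-1}.
$$
The left side is holomorphic in $|w|<1$. The right side is holomorphic in $|w|>1$ and is $O(|w|^m)$. So $P_+W_+$ is a polynomial of degree at most $m$, and its coefficients lie in $K$. The same argument applies to $P_-W_-=W_+^{-1}(GG^*/P_+-\mu^2P_-)$, with $1/w$ in place of $w$. Taking adjugates completes (2).

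It remains to locate the coefficients. Let $\tau$ be any field automorphism of $\oK$ over $k_\bbp$, acting coefficientwise on $\oK(w)$. It fixes $W$ and $P_\pm$, so
$$
W_+^{-1}W_+^\tau=W_-(W_-^\tau)^{-1}.
$$
By (2), the left side can have poles in $w$ only at large roots and at $\infty$, and the right side only at small roots and at $0$. Both sides are therefore independent of $w$, and they equal $I$ by (1). Since $\oK$ is algebraically closed of characteristic zero, the elements fixed by all such $\tau$ are those of $k_\bbp$. So $W_+$ and $W_-=W_+^{-1}W$ have entries in $k_\bbp(w)$.
\end{proof}

\begin{proposition}\label{prop_struct}
The outer function $f$ and the optimal controller $\bbc$ belong to $L$. There are $\alpha,\gamma\in K$ and a nonzero $\lambda\in\Omega$ such that
\begin{equation}\label{eq_struct}
f=\alpha P_+,\qquad (-\bbc,1)\,W_+=\lambda\,(\gamma,1).
\end{equation}
\end{proposition}

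\begin{proof}
In this proof $w=e^{-s}$. We use the following consequence of Morera's theorem. If two functions are holomorphic on opposite sides of a segment of $i\mR$, and converge in $L^1$ along parallel segments to the same boundary function, then each continues the other.

The matrix $W^{-1}$ is meromorphic on $\mC$ and holomorphic near $i\mR$. So $uW^{-1}$ continues $v$ meromorphically to the left half plane, and $\bbc=-v_1/v_2$ is meromorphic on $\mC$.

For $r$ large and $|s|>r$, define
$$
g:=vW_+\quad(\re s>0),\qquad g:=uW_-^{-1}\quad(\re s<0).
$$
The two boundary functions agree, so $g$ is holomorphic in $|s|>r$. Lemma~\ref{lem_fact}(3) and the usual bound for $H^2$ functions give $|g(s)|\leq C|\re s|^{-1/2}$. Averaging over discs of radius $1$, we see that $g$ is bounded near $\infty$. Hence its entries lie in $K$. Thus $v=gW_+^{-1}$ has entries in $\Omega$, and $\bbc\in L$.

The row $g$ is a nonzero multiple of $XW_+$, whose second entry tends to $1$ as $s\to+\infty$. So $g_2\neq0$, and we take $\gamma=g_1/g_2$.

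Finally, $f^*(s):=\overline{f(-\bar s)}$ and its reciprocal are bounded and holomorphic in the left half plane, and $ff^*=\Delta$ on $i\mR$. So $\Delta/f^*$ continues $f$ meromorphically to $\mC$. In the same way, $f/P_+$ and $P_-/f^*$ together define a bounded holomorphic function $\alpha$ in $|s|>r$.
\end{proof}

\section{The optimal controller is rational in $s,e^{-s}$ or hypertranscendental}\label{sec_dich}

Let $\theta=w\,\partial/\partial w$ be the derivation of $\Omega$ that vanishes on $\oK$ and satisfies $\theta w=w$. It commutes with $\partial$, since the commutator vanishes on $\oK$ and on $w$.

Let $\Gamma$ be the Galois group of $k$ over $\mC(s)$. By \eqref{eq_L}, $L\cap k=\mC(s)$. Hence each $\sigma\in\Gamma$ extends uniquely to an automorphism of the compositum $Lk$ that fixes $L$ pointwise. The extension commutes with $\partial$, because a derivation extends in only one way to an algebraic extension. As $w\in L$, the action on $k(w)$ is coefficientwise. In particular,
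\begin{equation}\label{eq_descent}
L\cap k(w)=\mC(s,w).
\end{equation}

We use a subscript $\bbq$ for the objects attached to a retarded plant $\bbq$. Let $\calF\subset Lk$ be the differential field generated over $k(w)$ by all the $f_\bbq$ and $\bbc_\bbq$. These generators lie in $L$, so $\calF$ is stable under $\Gamma$. By \eqref{eq_struct}, $\calF$ is also generated over $k(w)$ by all the $\alpha_\bbq$ and $\gamma_\bbq$. These lie in $K$, so $\calF$ is stable under $\theta$.

Let $\mathfrak g$ be the Lie algebra of derivations of $\calF$ that commute with $\partial$ and vanish on $k(w)$. If $D\in\mathfrak g$, then $[\theta,D]\in\mathfrak g$. Since $\sigma$ commutes with $\theta$ on $k(w)$, we also have
$$
D_\sigma:=\sigma\theta\sigma^{-1}-\theta\in\mathfrak g\qquad(\sigma\in\Gamma).
$$

Fix the plant $\bbp$ and put $\xi=(\gamma,1)$. Let $\mathfrak m$ be the set of traceless matrices in $k(w)^{2\times2}$ that vanish at $w=0$ and at $w=\infty$. It is closed under $\theta$ and under commutators. We say that $D\in\mathfrak g$ {\em acts by} $M\in\mathfrak m$ if $D\xi-\xi M$ is a multiple of $\xi$, that is, if
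\begin{equation}\label{eq_ric}
D\gamma=M_{21}+(M_{11}-M_{22})\gamma-M_{12}\gamma^2.
\end{equation}

\begin{lemma}\label{lem_act}
For $\sigma\in\Gamma$, put $Q_\sigma:=W_+^{-1}W_+^\sigma$ and $M_\sigma:=-(\theta Q_\sigma)Q_\sigma^{-1}$.
\begin{enumerate}
\item $M_\sigma\in\mathfrak m$, and $D_\sigma$ acts by $M_\sigma$.
\item If $D$ and $D'$ act by $M$ and $M'$, then $[\theta,D]$ acts by $\theta M$, and $[D,D']$ acts by $[M,M']$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $W^\sigma=W$, we also have $Q_\sigma=W_-(W_-^\sigma)^{-1}$. By Lemma~\ref{lem_fact}, $Q_\sigma^{\pm1}$ is regular at $w=0$ and at $w=\infty$, and $\det Q_\sigma=1$. So $M_\sigma\in\mathfrak m$.

Let $\eta=(-\bbc,1)=\lambda\xi W_+^{-1}$, and write $\equiv$ for equality modulo multiples of $\eta$. As $\theta\xi=0$, we have $\theta\eta\equiv-\eta(\theta W_+)W_+^{-1}$. Apply $\sigma$, which fixes $\eta$, and use $W_+^\sigma=W_+Q_\sigma$. This gives
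$$
\sigma\theta\sigma^{-1}\eta\equiv-\eta(\theta W_+^\sigma)(W_+^\sigma)^{-1}
=-\eta(\theta W_+)W_+^{-1}+\eta W_+M_\sigma W_+^{-1}.
$$
Hence $D_\sigma\eta\equiv\eta W_+M_\sigma W_+^{-1}$. Multiplying on the right by $W_+$, on which $D_\sigma$ vanishes, proves (1).

For (2), write $D\xi=\xi M+t\xi$ and $D'\xi=\xi M'+t'\xi$. Then
$$
[\theta,D]\xi=\xi\,\theta M+(\theta t)\xi,\qquad [D,D']\xi=\xi[M,M']+(Dt'-D't)\xi.\qedhere
$$
\end{proof}

The next lemma is the only place where a differential equation is used.

\begin{lemma}\label{lem_key}
Let $\calB$ be a field with $k(w)\subset\calB\subset\calF$ that is stable under $\partial$ and $\theta$. Suppose that $\bbc$ is differentially algebraic over $\calB$, and that $\bbc\notin\mC(s,w)$. If $D\in\mathfrak g$ vanishes on $\calB$ and acts by $M\in\mathfrak m$, then $M=0$.
\end{lemma}

\begin{proof}
By \eqref{eq_struct}, $\bbc$ and $\gamma$ generate the same field over $k(w)$. So $\gamma$ is differentially algebraic over $\calB$, and $\gamma\notin k$ by \eqref{eq_descent}. Choose a nonzero polynomial $A$ over $\calB$, of least total degree, with $A(\gamma,\partial\gamma,\dots,\partial^r\gamma)=0$. By minimality, the values $A_0,\dots,A_r$ of its partial derivatives at this point are not all zero.

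Put $D_0=D$ and $D_{j+1}=[\theta,D_j]$. Each $D_j$ commutes with $\partial$ and vanishes on $\calB$. Since $\theta\gamma=0$, we have $D_j\gamma=\theta^j(D\gamma)$. Applying $D_j$ to the equation for $\gamma$ gives
$$
\sum_{i=0}^rA_i\,\partial^i\big(\theta^j(D\gamma)\big)=0\qquad(j=0,1,2,\dots).
$$
The solutions in $\Omega$ of a nonzero linear differential equation form a finite-dimensional space over $\mC$. So the functions $\theta^j(D\gamma)$ are linearly dependent over $\mC$.

If $D\gamma$ had a pole in $w$ of order $e\geq1$ at a point of $\oK\setminus\{0\}$, then $\theta^j(D\gamma)$ would have a pole of order exactly $e+j$ there. This would contradict the dependence. On the other hand, $D\gamma$ vanishes at $w=0$ and at $w=\infty$, by \eqref{eq_ric}. Therefore $D\gamma=0$.

As $k$ is algebraically closed, the elements $1,\gamma,\gamma^2$ of $\oK$ are linearly independent over $k$, and hence over $k(w)$. Now \eqref{eq_ric} shows that $M$ is a scalar matrix. Being traceless, it is zero.
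\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We first note that
\begin{equation}\label{eq_obs}
W_+\in\mC(s,w)^{2\times2}\quad\Longrightarrow\quad\bbc\in\mC(s,w).
\end{equation}
Indeed, in this case \eqref{eq_struct} and \eqref{eq_L} give $\gamma\in L\cap K=\mC(s)$, and we can solve \eqref{eq_struct} for $\bbc$.

(1)$\Rightarrow$(2). Suppose that (1) holds and (2) fails. Lemmas~\ref{lem_act} and \ref{lem_key}, with $\calB=k(w)$, give $M_\sigma=0$ for all $\sigma\in\Gamma$. So $Q_\sigma$ is independent of $w$, and equals its value $I$ at $w=0$. Thus $W_+$ is fixed by $\Gamma$, and \eqref{eq_obs} gives a contradiction.

(2)$\Rightarrow$(1) is immediate.

(3)$\Rightarrow$(2). This follows from Lemma~\ref{lem_fact} and \eqref{eq_obs}.

(2)$\Rightarrow$(3). The row $X$ now has entries in $\mC(s,w)$, and \eqref{eq_flat} gives the identity
$$
\Delta\cdot XX^*=\mu^{-2}\quad\textrm{in }\mC(s,w).
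$$
Suppose that an irreducible factor $\varphi$ of $\Phi$ has both a large and a small root. The involution exchanges the two kinds of roots, so $\varphi^*$ also has both. By the identity, $X$ or $X^*$ has a pole along $\varphi$. So $X$ has a pole along $\varphi$ or along $\varphi^*$. In either case, some entry $A/B$ of $X$, with $A,B\in\mC[s,w]$ coprime, has a pole at a small root $\rho$. Thus $B(s,\rho(s))=0$, while $A(s,\rho(s))\neq0$ for large $s$.

For a large integer $j$, consider the disc $|s-2\pi ij|\leq j$. On it, a branch of $\log\rho$ is $O(\log j)$ and has derivative $O(1/j)$. Hence $s\mapsto2\pi ij-\log\rho(s)$ is a contraction of the disc into itself. Its fixed point $s_j$ satisfies $e^{-s_j}=\rho(s_j)$, and $\re s_j>0$ because $\rho$ is small. Then $A(s,e^{-s})/B(s,e^{-s})$ has a pole at $s_j$. This is impossible, since the entries of $X$ lie in $H^\infty$.

(3)$\Leftrightarrow$(4). Condition (4) says that $f\in\mC(s,w)$. If $P_+\in\mC(s)[w]$, then $\alpha=f/P_+\in L\cap K=\mC(s)$, and (4) holds. Conversely, if $f=\alpha P_+\in\mC(s,w)$, then setting $w=0$ gives $\alpha\in\mC(s)$, and so $P_+\in\mC(s)[w]$.
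\end{proof}

\section{Normalized coprime factors do not suffice when $\Phi$ is irreducible}

The derivations $D_\sigma$ act on the normalizing functions $f_\bbq$ by scalars, so their commutators vanish on $\calN$. On the optimal controller they act by matrices. We show that these matrices cannot all commute.

\begin{proof}[Proof of Theorem~\ref{thm2}]
The first assertion is the case $\calQ=\emptyset$ of the second. Let $\Sigma\subset\Gamma$ be the Galois group of $k$ over $k_\calQ$. By hypothesis, $\Phi$ has $m$ large and $m$ small roots, and $\Sigma$ permutes the $2m$ roots transitively. By Theorem~\ref{thm1}, $\bbc\notin\mC(s,w)$.

Let $\calB$ be the differential field generated over $k(w)$ by the $\alpha_\bbq$ for all retarded plants $\bbq$, and by the $\gamma_\bbq$ for $\bbq\in\calQ$. It is stable under $\theta$ and contains $\calN_\calQ$. Suppose that $\bbc$ is differentially algebraic over $\calB$. We derive a contradiction in three steps.

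\medskip
\noindent{\em Step 1: the matrices $Q_\sigma$, $\sigma\in\Sigma$, commute with one nonzero traceless matrix $Z\in k^{2\times2}$.}

Let $\mathfrak h$ be the set of $D\in\mathfrak g$ such that $D\alpha_\bbq/\alpha_\bbq\in k(w)$ for all $\bbq$, and $D\gamma_\bbq=0$ for all $\bbq\in\calQ$. If $D\in\mathfrak h$, then $[\theta,D]\in\mathfrak h$. The commutator of two elements of $\mathfrak h$ vanishes on $k(w)$ and on the generators of $\calB$, and hence on $\calB$.

Let $\sigma\in\Sigma$. We have $\theta f_\bbq/f_\bbq=\theta P_{\bbq,+}/P_{\bbq,+}\in k(w)$, and $\sigma$ fixes $f_\bbq$. Therefore
$$
\frac{D_\sigma\alpha_\bbq}{\alpha_\bbq}=\frac{D_\sigma f_\bbq}{f_\bbq}
=\sigma\Big(\frac{\theta P_{\bbq,+}}{P_{\bbq,+}}\Big)-\frac{\theta P_{\bbq,+}}{P_{\bbq,+}}\in k(w).
$$
If $\bbq\in\calQ$, then $\sigma$ fixes $W_{\bbq,+}$ by Lemma~\ref{lem_fact}. So Lemma~\ref{lem_act}, applied to $\bbq$, gives $D_\sigma\gamma_\bbq=0$. Thus $D_\sigma\in\mathfrak h$.

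We may now apply Lemmas~\ref{lem_act} and \ref{lem_key} to $[D_\sigma,D_\tau]$ and to $[D_\sigma,[\theta,D_\sigma]]$. We obtain
$$
[M_\sigma,M_\tau]=0,\qquad[M_\sigma,\theta M_\sigma]=0\qquad(\sigma,\tau\in\Sigma).
$$
A traceless $2\times2$ matrix that commutes with a nonzero traceless matrix is a multiple of it. So if some $M_\sigma\neq0$, then $\theta M_\sigma$ is a multiple of $M_\sigma$. Dividing $M_\sigma$ by one of its nonzero entries then gives a matrix $Z$ with $\theta Z=0$, that is, $Z\in k^{2\times2}$. If all the $M_\sigma$ vanish, let $Z\in k^{2\times2}$ be any nonzero traceless matrix. In both cases, for every $\tau\in\Sigma$,
$$
\theta(Q_\tau^{-1}ZQ_\tau)=Q_\tau^{-1}[M_\tau,Z]Q_\tau=0.
$$
Evaluating $Q_\tau^{-1}ZQ_\tau$ at $w=0$ shows that it equals $Z$.

\medskip
\noindent{\em Step 2: $G^*ZG=0$.}

Recall that $W_+^\sigma=W_+Q_\sigma$ and $W_-^\sigma=Q_\sigma^{-1}W_-$. By Step 1, for all $\sigma\in\Sigma$,
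$$
W_+ZW_+^{-1}=W_+^\sigma Z(W_+^\sigma)^{-1},\qquad
W_-^{-1}ZW_-=(W_-^\sigma)^{-1}ZW_-^\sigma.
$$
Both $P_+$ and $P_-$ have degree exactly $m$. So by Lemma~\ref{lem_fact}(2), $W_+^{\pm1}$ has poles in $w$ only at large roots, and $W_-^{\pm1}$ only at small roots. In particular, there are no poles at $0$ or $\infty$.

A pole of $W_+ZW_+^{-1}$ must therefore be a root $\rho$ such that $\sigma^{-1}\rho$ is large for every $\sigma\in\Sigma$. By transitivity, there is no such root. So $W_+ZW_+^{-1}$ is independent of $w$, and equals its value $Z$ at $w=0$. Likewise $Y:=W_-^{-1}ZW_-$ is a traceless matrix in $k^{2\times2}$. Consequently,
\begin{equation}\label{eq_inter}
ZW=WY.
\end{equation}

Put $\widetilde G=(-d,n)$. The definition of $W$ gives
$$
WG=(1-\mu^2)G,\qquad G^*W=(1-\mu^2)G^*,\qquad\widetilde GW=-\mu^2\widetilde G.
$$
Multiplying \eqref{eq_inter} by $G$ on the right, and by $\widetilde G$ or $G^*$ on the left, we get
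$$
\widetilde G\big((1-\mu^2)Z+\mu^2Y\big)G=0,\qquad G^*(Z-Y)G=0.
$$
With $B=(1-\mu^2)Z+\mu^2Y$, the first equation reads
$$
B_{21}n^2+(B_{22}-B_{11})nd-B_{12}d^2=0.
$$
By (A1) and $m\geq1$, the quotient $n/d$ depends on $w$, so it is transcendental over $k$. Since $B$ is traceless, $B=0$. Hence $Z-Y=\mu^{-2}Z$, and the second equation gives $G^*ZG=0$.

\medskip
\noindent{\em Step 3: the contradiction.}

Fix $s=iy$, with $y>0$ so large that $Z(iy)$ is defined and nonzero, and that $z(w):=n(iy,w)/d(iy,w)$ is nonconstant, holomorphic and of modulus less than $1/2$ on $|w|\leq1$. By Step 2, on $|w|=1$ we have
$$
Z_{11}(|z|^2-1)+Z_{12}\bar z+Z_{21}z=0.
$$
Taking the real or the imaginary part gives a nontrivial real linear relation between $|z|^2-1$, $\re z$ and $\im z$. So $z$ maps the unit circle into a line, or into a circle of radius at least $1$.

Since $|z|<1/2$, the image of the unit circle is a proper compact subset of that line or circle. It has empty interior and connected complement. By the argument principle, $z$ takes no value in this complement on $|w|<1$. This contradicts the open mapping theorem.
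\end{proof}

\section{Specific classes of plants}

\subsection{A rational plant in series with a delay}
If $n=w^mn_0(s)$ and $d=d_0(s)$, then $\Phi$ has no nonzero roots. So the optimal controller is rational in $s$ and $e^{-s}$, in agreement with \cite{GS2} and \cite{DGS}.

\subsection{A state delay with one exceptional gain}
For $t>0$, let
$$
\bbp=\frac{ts(1+e^{-s})}{s^2+e^{-s}},\qquad\textrm{so that}\qquad
\Phi=(1-t^2)s^2(w^2+1)+(s^4-2t^2s^2+1)w.
$$
If $t=1$, there are no nonzero roots, and the optimal controller lies in $\mC(s,e^{-s})$. If $t\neq1$, the discriminant of $\Phi$ is $(s^2-1)^2(s^4+(2-4t^2)s^2+1)$, whose last factor has four simple zeros. So $\Phi$ is irreducible in $\mC(s)[w]$, and the optimal controller is hypertranscendental over $\calN$.

\subsection{Generic plants}

\begin{proposition}\label{prop_generic}
Fix $N,m\geq1$. Consider the real affine space of pairs $(n,d)$ of polynomials that satisfy {\rm(A2)} and have degree at most $m$ in $w$, with either real or complex coefficients. Outside a proper real algebraic subset, {\rm(A1)} holds, $\deg_w\Phi=2m$, and $\Phi$ is irreducible in $\mC(s)[w]$.
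\end{proposition}

\begin{proof}
Among the polynomials of bidegree at most $(2N,2m)$, the irreducible ones of exactly this bidegree form a Zariski open set. Indeed, after bihomogenizing and projectivizing, the complement is a finite union of images of products of projective spaces under multiplication. If $\Phi=w^m(nn^*+dd^*)$ lies in this open set, then all three conclusions hold. The coefficients of $\Phi$ are polynomial functions on our real affine space, so one example suffices.

Take $n=1$ and $d=s^{N-1}(s+w^m)$. With $y=w^m$ and $\varepsilon=(-s^2)^{N-1}$,
$$
\Phi=-\varepsilon s\,y^2+\big(1+\varepsilon(1-s^2)\big)y+\varepsilon s.
$$
This has bidegree $(2N,2m)$, and its three coefficients have no common zero. Its roots in $y$ are elements $y_+\sim-s$ and $y_-\sim1/s$ of $K$. The polynomials $w^m-y_\pm$ are irreducible over $K$, since $y_+$ has a simple pole and $y_-$ a simple zero at $\infty$. So $\Phi$ can be reducible only if $y_+\in\mC(s)$.

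The extreme coefficients of $\Phi$ are monomials, so a rational root is a constant times a power of $s$. This forces $y_+=-s$. But at $y=-s$ we have $d=0$ and $\Phi=-s\neq0$.
\end{proof}

\section{An example}

We return to the family considered in \cite{Sas},
$$
\bbp_a=\frac{1}{s-ae^{-s}},\qquad a\in\mR\setminus\{0\},
$$
and write $\bbc_a$ for the optimal controller of $\bbp_a$. Here $m=1$ and
$$
\Phi=as\,w^2+(1+a^2-s^2)\,w-as.
$$
The discriminant is
$$
\Lambda_a=(1+a^2-s^2)^2+4a^2s^2=\big((s+1)^2+a^2\big)\big((s-1)^2+a^2\big),
$$
which has the four simple zeros $\pm1\pm ia$. So $\Phi$ is irreducible, and $k_{\bbp_a}=\mC(s,\sqrt{\Lambda_a})$. By Theorem~\ref{thm2}, every $\bbc_a$ is hypertranscendental over $\calN$.

Now let $a>0$, and take $\calQ=\{\bbp_{a'}:a'>0,\ a'\neq a\}$. None of the corresponding polynomials $\Lambda_{a'}$ vanishes at $1+ia$. So no element of $k_\calQ$ is branched over that point, whereas $\sqrt{\Lambda_a}$ is. Hence $\Phi$ remains irreducible over $k_\calQ$, and $\bbc_a$ is hypertranscendental over $\calN_\calQ$. As this holds for every $a>0$, the functions
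$$
\frac{d^j\bbc_a}{ds^j},\qquad a>0,\quad j=0,1,2,\dots,
$$
are algebraically independent over $\calN$.

The plant $\bbp_1$ is stabilized in \cite{Sas} by the elementary controller $-(1+e^{-s})$. Its optimal controller satisfies no algebraic differential equation, even if one is given the normalized coprime factors of every retarded plant and the optimal controllers of all the other plants $\bbp_a$ with $a>0$.

\end{document}
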